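# The Transparency Needed to Do No Harm in Strategic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a scoring rule must be made public to protect individuals who learn it from their peers. In their linear model, Bechavod, Podimata, Wu, and Ziani state that the welfare-maximizing rule harms no group, whatever the ground truth, if the groups' costs are proportional. This fails already in two dimensions. We determine what it takes to restore the guarantee by publishing the scores of a list of examples that is fixed before the ground truth.

With $d$ features and $m$ groups with proportional costs, the worst-case number of examples needed is $d-(4+o(1))d/m$ as $m$ and $d/m$ grow. Tolerating some harm helps little. No group can lose more than half of its largest possible improvement, yet for every fixed $\varepsilon\in(0,1/2)$, limiting the loss to an $\varepsilon$ fraction takes $d-\Theta(1+d/m)$ examples in the worst case. With identical costs, it takes $d-\Theta(1+d/\log m)$. For two groups with proportional costs, we find the exact number of examples that removes all harm on every instance.

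## 1 Introduction

Lenders, employers, and universities seldom publish the rules by which they score applicants. Applicants therefore infer these rules from the outcomes of people they know, and invest effort accordingly. Since different communities see different outcomes, one rule can push them in different directions.

Bechavod, Podimata, Wu, and Ziani [3] introduced a model of this *information discrepancy*. They showed that even a welfare-maximizing principal can lower the true quality of a group. They attributed the effect to disparities in the cost of effort: according to their Corollary 4.4, proportional costs rule it out, however different the groups' information is. That corollary is incorrect (Example 4.1 below). Information discrepancy can cause harm on its own.

The natural remedy is transparency. A regulator could fix a list of hypothetical applicants and require that their scores be published, whichever rule is in use. With $d$ features, $d$ examples reveal the rule, and under proportional costs this removes all harm. The question is whether a much shorter list, designed with full knowledge of the groups, can give the same protection. We show that with many groups it cannot, and we determine how many examples can be saved.

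### 1.1 Our Work

We add public examples to the model of [3] (Sec. 2) and compute the equilibrium (Sec. 3). Costs are proportional throughout. Except in Sec. 4.4, one list must work for every ground truth, as in the guarantee stated in [3].

**Do-No-Harm.** For two groups, the shortest list that removes all harm has $\lceil r/2\rceil$ examples, where $r$ is the number of principal angles between the groups' subspaces that lie in $(0,\pi/2)$ (Sec. 4.1). This is at most about $d/4$. For $m$ groups, the worst-case length is $d-(4+o(1))d/m$ as $m$ and $d/m$ grow. For $m\ge 2d-1$ it is exactly $d-1$ (Sec. 4.2).

**Bounded Harm.** We measure a group's loss as a fraction of its largest possible improvement. Without any disclosure, this fraction is at most $1/2$. We prove that guaranteeing any smaller positive constant takes $d-\Theta(1+d/m)$ examples in the worst case, and $d-\Theta(1+d/\log m)$ if costs are identical (Sec. 4.3). In particular, for large $d$ and $m$ there is a population with identical costs in which every list of $0.99d$ examples leaves some group a loss above $0.49$, for some ground truth.

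**A Fixed Ground Truth.** These lower bounds depend on protecting against all ground truths at once. For a single ground truth and an independent, uniformly random list, the worst-case threshold is $d/9$ examples (Sec. 4.4).

### 1.2 Related Work

Three lines of work are relevant. The first studies agents who learn a rule from their peers. The model, the equilibrium formula, and the do-no-harm objective are due to [3], whose Theorem 4.3 expresses do-no-harm as a semidefiniteness condition. That paper also argues for transparency, but analyzes it only in the case of full information. Efthymiou et al. [10] bound the cost of fairness constraints under peer learning, with the groups' information held fixed.

The second lets the principal control information. Ghalme et al. [13] compare hidden and public classifiers. Cohen et al. [6] and Hikri and Rosenfeld [15] let the principal announce a set that contains the classifier. Closest in aim are Avasarala et al. [1], who study how disparities between two groups vary with the noise in a signal about the rule. To our knowledge, no nontrivial bound on the number of examples needed to prevent harm has been proved.

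The third supplies our tools. The two-group result uses the classical normal form for two subspaces [14]. Our zero-harm lists give the groups' subspaces a common basis, a property that Friedman and Tootooni [12] call coordination. The positive result for identical costs builds on the rescaling method of Barthe [2] and Forster [11]. Dvir and Hu [9] use the same dichotomy as we do: either a small subspace meets many members of an arrangement, or the arrangement can be rescaled. Lemma B.2 is a subspace version of the existence theorem for the regularized Tyler estimator [16, 17], and its proof adapts the finiteness argument for Brascamp–Lieb inequalities [4]. Our concentration arguments follow the pattern of Milman's proof of Dvoretzky's theorem.

## 2 Model and Preliminaries

We recall the model of [3], with feature space $\mathbb R^d$. There are $m\ge2$ groups, and the peer data of group $g$ span a subspace $S_g$. We write $\Pi_S$ for the orthogonal projection onto a subspace $S$, and $\Pi_g=\Pi_{S_g}$. An agent with features $x$ has expected true quality $\langle w^\star,x\rangle$. The principal deploys a rule $w$ with $\|w\|\le1$.

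Agents estimate $w$ by the minimum-norm least-squares fit to the scores they see. They then choose a change of features $\Delta_g$ that maximizes their estimated score minus the cost $\frac12\Delta_g^\top A_g\Delta_g$, where $A_g\succ0$. The *improvement* of group $g$ is $\mathcal I_g(w)=\langle\Delta_g,w^\star\rangle$. The principal's rule $w_{\rm SW}$ maximizes $\sum_g\mathcal I_g(w)$.

We assume *proportional costs*, which we write as
$$A_g=A/p_g,\qquad p_g>0,\qquad \textstyle\sum_g p_g=1.$$
We call $p_g$ the *weight* of group $g$. Identical costs correspond to $p_g=1/m$. A *population* is a choice of subspaces and proportional costs.

We add a public list of examples, which may be arbitrary points of $\mathbb R^d$. Only their span $D$ matters. We call $D$ the *disclosure* and write $E=D^\perp$.

**Interaction Protocol.**

1. A regulator who knows the population fixes a list of examples spanning $D$.
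2. Nature chooses $w^\star$.
3. The principal deploys $w_{\rm SW}$ and publishes the scores of the listed examples.
4. Each group fits a rule to its peer data and the public examples, and best-responds.

The largest improvement that a rule of norm at most one can give a fully informed group $g$ is $\|A_g^{-1}w^\star\|$. We measure losses on this scale.

**Definition 2.1 (Harm).** $\mathrm{Harm}(D)$ is the least $h\ge0$ such that $\mathcal I_g(w_{\rm SW})\ge-h\|A_g^{-1}w^\star\|$ for all $g$ and all $w^\star$.

Thus $\mathrm{Harm}(D)=0$ is the do-no-harm property of [3], for every ground truth.

**Definition 2.2 (Undisclosed dimension).** For a given population, let
$$\sigma_\varepsilon=\max\{d-\dim D:\ \mathrm{Harm}(D)\le\varepsilon\}.$$
Let $\sigma^{\rm prop}_\varepsilon(d,m)$ be the minimum of $\sigma_\varepsilon$ over populations of $m$ groups in $\mathbb R^d$. Let $\sigma^{\rm id}_\varepsilon(d,m)$ be the minimum over those with identical costs.

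The shortest list with harm at most $\varepsilon$ has $d-\sigma_\varepsilon$ examples.

**Remark 2.3.** If the list could depend on $w^\star$, its length would not measure transparency. The single example $A^{-1}w^\star$ would let every group recover the deployed rule exactly.

**Remark 2.4.** Without proportional costs, even full disclosure can leave harm. Take $w^\star=(1,0)$, and positive definite $A_1^{-1},A_2^{-1}$ with first columns $(1,-2)$ and $(1,4)$. Under full information, $w_{\rm SW}=(1,1)/\sqrt2$ and $\mathcal I_1(w_{\rm SW})=-1/\sqrt2$.

## 3 Equilibrium Computation

In this section, we express harm in terms of projections. The proofs are in App. A. Let
$$P_g=\Pi_{S_g+D},\qquad F=\sum_g p_gP_g,\qquad u=A^{-1}w^\star .$$
Since $S_g+D=D\oplus\Pi_ES_g$, the map $P_g$ is the identity on $D$ and acts on $E$ as the projection onto $\Pi_ES_g$. Its kernel is $E\cap S_g^\perp$. The first lemma is [3, Lemmas 3.1–3.3] for the enlarged subspaces.

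**Lemma 3.1.** *If $Fu=0$, every rule gives every group zero improvement. Otherwise $w_{\rm SW}=Fu/\|Fu\|$, and*
$$\frac{\mathcal I_g(w_{\rm SW})}{\|A_g^{-1}w^\star\|}=\frac{\langle P_gu,Fu\rangle}{\|u\|\,\|Fu\|}.$$

Hence harm does not depend on $A$, nor on a common rescaling of the weights. The same formula arises when costs are identical and welfare is weighted by population shares $p_g$. Our results for general weights therefore cover that setting too.

**Lemma 3.2.** *(a) Every disclosure has $\mathrm{Harm}(D)\le1/2$.*

*(b) If the eigenvalues of $F$ on $E$ lie in $[\lambda,\kappa\lambda]$ for some $\lambda>0$, then $\mathrm{Harm}(D)\le\kappa-1$.*

Call orthonormal vectors $e_1,\dots,e_n$ *admissible* if, for every $g$, the nonzero terms of the sequence $\Pi_ge_1,\dots,\Pi_ge_n$ are linearly independent.

**Lemma 3.3.** *(a) The $P_g$ commute pairwise if and only if $E$ has an admissible basis. In that case $\mathrm{Harm}(D)=0$.*

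*(b) Suppose that $m=2$, or that $p_g>\sum_{h>g}p_h$ for all $g$. If $\mathrm{Harm}(D)=0$, then the $P_g$ commute pairwise.*

A single unit vector is admissible, so $\sigma_0\ge1$ in every population.

## 4 Equilibrium Analysis

We now determine how long the list must be. The proofs are in App. B.

### 4.1 Do-No-Harm for Two Groups

We first observe that some disclosure can be necessary.

**Example 4.1.** Let $A_1=A_2=I$, $S_1=\mathrm{span}\{(1,0)\}$, $S_2=\mathrm{span}\{(1,1)\}$, and $D=\{0\}$. For $w^\star=(-1,7)$ we have $\Pi_1w^\star=(-1,0)$ and $\Pi_2w^\star=(3,3)$. So $w_{\rm SW}=(2,3)/\sqrt{13}$ and $\mathcal I_1(w_{\rm SW})=-2/\sqrt{13}<0$.

This contradicts [3, Corollary 4.4]. The proof given there infers that $\Pi_2\Pi_1$ has a nonnegative quadratic form because its eigenvalues are nonnegative. The inference fails because this matrix need not be symmetric.

**Theorem 4.2.** *Consider two groups with proportional costs. Let $r$ be the number of principal angles between $S_1$ and $S_2$ that lie in $(0,\pi/2)$, counted with multiplicity. The least dimension of a disclosure with zero harm is $\lceil r/2\rceil$.*

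The factor $1/2$ arises because one example can teach the two groups different things. If $a\in S_1$ and $b\in S_2$, the score of $a+b$ reveals the score of $b$ to the first group and the score of $a$ to the second.

### 4.2 Do-No-Harm for Many Groups

**Theorem 4.3.** *For all $d\ge1$ and $m\ge2$, with $x=4d/(m+8)$,*
$$\max\{x-12\sqrt x,\ x/13,\ 1\}\ \le\ \sigma_0^{\rm prop}(d,m)\ \le\ \lceil 4d/m\rceil .$$
*In particular, $\sigma^{\rm prop}_0(d,m)=(4+o(1))d/m$ when $m\to\infty$ and $d/m\to\infty$. Moreover, $\sigma_0^{\rm prop}(d,m)=1$ for $m\ge2d-1$.*

The constant can be understood as follows. Suppose that each of $n$ admissible vectors has a nonzero projection on a fraction $\theta$ of the groups. Then a typical $S_g$ must have dimension at least $\theta n$. If all have exactly this dimension, orthogonality to the remaining groups imposes up to $\theta(1-\theta)mn\le mn/4$ linear constraints on each vector. The main work is to show that no pattern of dimensions and dependencies among the subspaces is asymptotically worse.

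### 4.3 Bounded Harm

Zero harm is an algebraic condition, so one might expect a small tolerance to shorten the list considerably. The next theorem shows that even a tolerance close to the maximum of $1/2$ does not.

**Theorem 4.4.** *For every $\varepsilon\in(0,1/2)$ there is $C_\varepsilon$ such that, for all $d\ge1$ and $m\ge2$,*
$$\sigma^{\rm prop}_\varepsilon(d,m)\le C_\varepsilon\Big(1+\frac dm\Big),\qquad \sigma^{\rm id}_\varepsilon(d,m)\le C_\varepsilon\Big(1+\frac d{\log m}\Big).$$

The construction uses two kinds of groups. *Anchor* groups have nested subspaces and rapidly decreasing weights. They split any large $E$ into two parts, one of which the principal values far more than the other. *Probe* groups have random subspaces. Whatever $E$ is, some probe responds to an incentive in the first part by also moving in the second. For a suitable ground truth, this movement lowers its quality.

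With identical costs, large weights must be simulated by many copies of a group, which accounts for the logarithm. No construction can avoid it.

**Theorem 4.5.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that every population with proportional costs satisfies*
$$\sigma_\varepsilon\ge \frac{c_\varepsilon\, d}{2+\ln(1/p_{\min})},\qquad\text{where } p_{\min}=\min_g p_g .$$

Theorems 4.3–4.5, together with $\sigma_\varepsilon\ge\sigma_0\ge1$, give matching bounds.

**Corollary 4.6.** *For every fixed $\varepsilon\in(0,1/2)$, uniformly in $d\ge1$ and $m\ge2$,*
$$\sigma^{\rm prop}_\varepsilon(d,m)=\Theta_\varepsilon\Big(1+\frac dm\Big),\qquad \sigma^{\rm id}_\varepsilon(d,m)=\Theta_\varepsilon\Big(1+\frac d{\log m}\Big).$$

### 4.4 Do-No-Harm for a Fixed Ground Truth

Finally, we consider the weaker goal of protecting the groups for a single ground truth, with high probability.

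**Proposition 4.7.** *Fix $\gamma\in(0,1)$. Let $D$ be a uniformly random subspace of dimension $\lfloor\gamma d\rfloor$, drawn after the population and $w^\star$ are fixed. Assume proportional costs.*

- *If $\gamma>1/9$, then for every population and every $w^\star$, all improvements are nonnegative with probability $1-O_\gamma(1/d)$.*
- *If $\gamma<1/9$, there are two-group instances in which some improvement is negative with probability tending to $1$ as $d\to\infty$.*

## 5 Conclusion

Proportional costs do not prevent information discrepancy from causing harm. With many groups, a list of public examples that protects against every ground truth may have to span almost the whole feature space. This holds even for identical costs, and even if the goal is only a constant improvement on the worst-case loss of $1/2$.

Our analysis has limitations. The lower bounds concern the worst-off group and the worst ground truth in constructed populations. The positive results allow arbitrary hypothetical examples, and the lists of Secs. 4.1–4.3 require exact knowledge of the subspaces. One case also remains open. For identical costs and exactly zero harm, we show only that $\sigma_0^{\rm id}(d,m)$ lies between $\Omega(1+d/m)$ and $O(1+d/\log m)$. Making $F$ exactly scalar on $E$ resembles the topological Dvoretzky problems studied in [8].

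## A Supplementary Material for Section 3

**Proof of Lemma 3.1.** The rules that fit the data of group $g$ exactly form the set $w+(S_g+D)^\perp$. Its shortest element is $P_gw$. The best response is therefore $\Delta_g=A_g^{-1}P_gw$, and $\mathcal I_g(w)=p_g\langle P_gu,w\rangle$. So the welfare is $\langle Fu,w\rangle$, and $\|A_g^{-1}w^\star\|=p_g\|u\|$. This gives both formulas when $Fu\neq0$. If $Fu=0$, then $\sum_gp_g\|P_gu\|^2=\langle u,Fu\rangle=0$, so every $P_gu$ vanishes. ∎

**Proof of Lemma 3.2.** (a) For unit vectors $u,w$ and an orthogonal projection $P$,
$$\langle Pu,w\rangle=\tfrac14\big(\|P(u+w)\|^2-\|P(u-w)\|^2\big)\ge-\tfrac12\big(1-\langle u,w\rangle\big).\tag{1}$$
For $w=Fu/\|Fu\|$ we have $\langle u,w\rangle\ge0$, because $F\succeq0$.

(b) Write $u=u_D+u_E$ with $u_D\in D$ and $u_E\in E$. Then
$$\langle P_gu,Fu\rangle=\|u_D\|^2+\lambda\|P_gu_E\|^2+\langle P_gu_E,(F-\lambda I)u_E\rangle\ge-(\kappa-1)\lambda\|u_E\|^2,$$
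while $\|u\|\,\|Fu\|\ge\lambda\|u_E\|^2$. ∎

**Proof of Lemma 3.3.** (a) The $P_g$ commute pairwise exactly when they have a common orthonormal eigenbasis on $E$. This is a basis such that each $\ker P_g$ is spanned by some of its vectors. Since $\ker P_g$ is the kernel of $\Pi_g$ restricted to $E$, this is admissibility. In that case $P_gF=P_gFP_g\succeq0$, so the harm is zero.

(b) Zero harm means that $Q=P_gF+FP_g\succeq0$ for each $g$. For $u\in\ker P_g$ we have $u^\top Qu=0$, and hence $0=Qu=P_gFu$. So the symmetric matrix $F$ preserves $\ker P_g$, and it commutes with $P_g$. For $m=2$ this gives $P_1P_2=P_2P_1$.

In the other case, restrict to an eigenspace of $F$, which every $P_g$ preserves. Suppose that some $P_g$ is neither $0$ nor $I$ there, and take the least such $g$. Then $\sum_{h\ge g}p_hP_h$ is scalar on the eigenspace. Its Rayleigh quotient is at least $p_g$ on the range of $P_g$, and at most $\sum_{h>g}p_h<p_g$ on the kernel. This is a contradiction. So each $P_g$ is $0$ or $I$ on each eigenspace, and the $P_g$ commute. ∎

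## B Supplementary Material for Section 4

### B.1 Omitted Proofs from Subsection 4.1

**Proof of Theorem 4.2.** By Lemma 3.3, zero harm is equivalent to $[P_1,P_2]=0$. We use the normal form for two subspaces [14]. The space $\mathbb R^d$ is an orthogonal sum of planes $H_1,\dots,H_r$ and a remainder, all invariant under $\Pi_1$ and $\Pi_2$. The two projections commute on the remainder. On $H_i$ they project onto lines spanned by vectors $a_i$ and $b_i$, which are neither parallel nor orthogonal. In particular, $[\Pi_1,\Pi_2]$ has rank $2r$.

For necessity, write $P_g=\Pi_g+R_g$, where $R_g$ has rank at most $\dim D$. Then
$$0=[P_1,P_2]=[\Pi_1,\Pi_2]+[\Pi_1,R_2]+[R_1,P_2].$$
Each of the last two terms has rank at most $2\dim D$, so $2r\le4\dim D$.

For sufficiency, pair up the planes, and list $a_i+b_j$ for each pair $(i,j)$. Within $H_i\oplus H_j$, the enlarged subspaces are $\mathbb Ra_i\oplus H_j$ and $H_i\oplus\mathbb Rb_j$. If a plane $H_i$ is left over, list $a_i$. Now each plane is invariant under $P_1$ and $P_2$, and one of the two is the identity on it. Hence they commute. ∎

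### B.2 Omitted Proofs from Subsection 4.2

**Proof of Theorem 4.3, upper bound.** Let $j=\lceil m/2\rceil$ and $k=\lceil d/j\rceil$. Take $mk$ vectors in $\mathbb R^d$, any $d$ of which are independent. Split them into $m$ blocks of size $k$, and let $S_g$ be the span of the $g$-th block. Any $j$ of the $S_g$ span $\mathbb R^d$. Take $p_g$ proportional to $2^{-g}$.

If $\mathrm{Harm}(D)=0$, Lemma 3.3 gives an admissible basis $e_1,\dots,e_n$ of $E$. Count the pairs $(i,g)$ with $\Pi_ge_i\ne0$. Each $e_i$ is orthogonal to at most $j-1$ of the subspaces, so it lies in at least $m-j+1>m/2$ pairs. By admissibility, each $g$ lies in at most $k$ pairs. Thus $n\le2k-1<4d/m+1$. If $m\ge2d-1$, then $k=1$ and $n\le1$. ∎

**Proof of Theorem 4.3, lower bound.** Fix a population. Let $n=\sigma_0\ge1$ and $b=\lceil\sqrt n/2\rceil$, so that $\sqrt n/2\le b\le\sqrt n$. We build an admissible sequence in batches of $b$ vectors.

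*Notation.* After $t$ batches, let $C_t$ be the orthogonal complement of the sequence. Let $r_g^t$ be the number of its vectors $e$ with $\Pi_ge\neq0$. For $B\subseteq[m]$ and $g\in B$, put
$$C_t(B)=\{e\in C_t:\ \Pi_he=0\text{ for all }h\notin B\},$$
$$\partial_t(g,B)=\dim\Pi_gC_t(B)=\dim C_t(B)-\dim C_t(B\setminus\{g\}).$$
Call a nonempty set $B$ *available at time $t$* if $\partial_t(g,B)\ge r^t_g+2b$ for all $g\in B$. As $t$ grows, $\partial_t$ does not increase and $r^t_g$ does not decrease. So a set that becomes unavailable stays unavailable.

*Adding a batch.* If some set is available at time $t$, choose available sets $B_1,\dots,B_b$, with repetition allowed, that minimize $\|z^t\|^2$, where $z^t=\sum_i\mathbf 1_{B_i}$. We append one vector $e$ for each $i$, with $\{g:\Pi_ge\ne0\}=B_i$.

To see that this is possible, note that each appended vector lowers each $\partial(g,B)$ by at most one and raises each $r_g$ by at most one. So when we reach $B_i$, the current values satisfy $\partial(g,B_i)>r_g$ for all $g\in B_i$. For such $g$, the vectors $e\in C(B_i)$ for which $\Pi_ge$ lies in the span of the earlier projections form a proper subspace. Finitely many proper subspaces cannot cover $C(B_i)$, and any unit vector outside them keeps the sequence admissible. Thus $r^{t+1}=r^t+z^t$.

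*Consequence of minimality.* Let $B$ be available at time $t$. Replacing $B_i$ by $B$ cannot decrease $\|z^t\|^2$, so $2\langle z^t,\mathbf 1_B-\mathbf 1_{B_i}\rangle+m\ge0$. Averaging over $i$ gives $\langle z^t,\mathbf 1_B\rangle\ge\|z^t\|^2/b-m/2$. Therefore
$$\sum_{g\notin B}z_g^t\le\sum_g z^t_g\Big(1-\frac{z^t_g}b\Big)+\frac m2\le\frac{mb}4+\frac m2.\tag{2}$$

*Ordering the groups.* The process stops at the first time $T$ at which no set is available. Appending an orthonormal basis of $C_T(\emptyset)$ preserves admissibility. So Lemma 3.3 gives
$$Tb+\dim C_T(\emptyset)\le n.\tag{3}$$

Starting from $R_m=[m]$, we define sets $R_m\supset\dots\supset R_0=\emptyset$. Given $R_s$ with $s\ge1$, let $\tau_s$ be the first time at which no subset of $R_s$ is available. Then $R_s$ itself is unavailable at that time, so some $g_s\in R_s$ satisfies $\partial_{\tau_s}(g_s,R_s)<r^{\tau_s}_{g_s}+2b$. Put $R_{s-1}=R_s\setminus\{g_s\}$.

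We have $\tau_1\le\dots\le\tau_m=T$. Telescoping, and using $\partial_T\le\partial_{\tau_s}$, we obtain
$$d-Tb-\dim C_T(\emptyset)=\sum_s\partial_T(g_s,R_s)\le2bm+\sum_s r_{g_s}^{\tau_s}=2bm+\sum_{t<T}\ \sum_{s:\,\tau_s>t}z^t_{g_s}.$$

Fix $t<T$, and let $s$ be least with $\tau_s>t$. The inner sum runs over $g_s$ and the groups outside $R_s$. The set $R_s$ contains a set that is available at time $t$. By (2), the inner sum is at most $b+mb/4+m/2$. Together with (3), this yields
$$d\le 2n+\frac{mn}4+\frac{mn}{2b}+2bm\le\frac{m+8}4\,n+3m\sqrt n .$$
Hence $x\le n+12\sqrt n\le 13n$. Finally, either $n>x$, or $n\ge x-12\sqrt n\ge x-12\sqrt x$. ∎

### B.3 Omitted Proofs from Subsection 4.3

A Gaussian matrix has independent standard normal entries. We write $s_i(\cdot)$ for singular values in decreasing order. Lipschitz constants refer to the Frobenius norm. We use four standard facts.

- **(F1)** A $\lambda$-Lipschitz function $f$ of a Gaussian matrix has variance at most $\lambda^2$, and $\Pr[f-\mathbb Ef>t]\le e^{-t^2/(2\lambda^2)}$ for $t>0$ [5].
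- **(F2)** For an $a\times k$ Gaussian matrix with $a\ge k$, each of the events $s_1>\sqrt a+\sqrt k+t$ and $s_k<\sqrt a-\sqrt k-t$ has probability at most $e^{-t^2/2}$ [7].
- **(F3)** Every subset of the unit sphere of $\mathbb R^n$ contains a $\delta$-net of size at most $(1+2/\delta)^n$. A symmetric matrix $Q$ satisfies $\|Q\|\le2\max_v|v^\top Qv|$, where $v$ ranges over a $\frac14$-net of the sphere [18].
- **(F4)** Mirsky's inequality: $\sum_i(s_i(Z)-s_i(Z'))^2\le\|Z-Z'\|_F^2$.

The first lemma provides probes that work for all disclosures at once.

**Lemma B.1.** *Let $\delta\in(0,1)$ and $K=\lceil2\delta^{-2}(2+\ln(3/\delta))\rceil$. If $Nk\ge Kd$, there are $X_1,\dots,X_N\in\mathbb R^{d\times k}$ with the following property. For every $a\ge k/\delta^2$ and every $L\in\mathbb R^{a\times d}$ with orthonormal rows,*
$$\frac1N\sum_{h=1}^N\sum_{i=1}^k\Big(\frac{s_i(LX_h)}{\sqrt a}-1\Big)^2\le36\,\delta^2k .$$

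**Proof.** Let $X=[X_1\cdots X_N]$ be Gaussian, and put
$$f_L(X)=\Big(\sum_{h,i}\big(s_i(LX_h)-\sqrt a\big)^2\Big)^{1/2}.$$
By (F4), $|f_L(X)-f_{L'}(X')|\le\|LX-L'X'\|_F$. In particular, $f_L$ is $1$-Lipschitz.

Each $Z=LX_h$ is Gaussian, so $\mathbb E\|Z^\top Z-aI\|_F^2=ak(k+1)$. Since $(s-\sqrt a)^2\le(s^2-a)^2/a$ for $s\ge0$, we get $\mathbb Ef_L^2\le Nk(k+1)\le2\delta^2Nka$. By (F1),
$$\Pr\big[f_L>3\delta\sqrt{Nka}\big]\le e^{-\delta^2Nka/2}.$$

For each $a$, (F3) gives a $\delta\sqrt a$-net of the matrices $L$ in Frobenius norm, of size at most $(3/\delta)^{ad}$. By the choice of $K$, the total failure probability over all the nets is at most $\sum_{a\ge1}e^{-2a}<1/4$. By (F2), $\|X\|\le3\sqrt{Nk}$ except with probability $e^{-Nk/2}<1/4$.

Fix an $X$ for which none of these failures occurs. Comparing any $L$ with its nearest net point gives $f_L(X)\le3\delta\sqrt{Nka}+\delta\sqrt a\,\|X\|\le6\delta\sqrt{Nka}$. ∎

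**Proof of Theorem 4.4.** Let $\delta=(\frac12-\varepsilon)/20$ and $R=\lceil2/\delta^2\rceil$, and take $K$ from Lemma B.1. Fix an integer $M\ge1$. Put $k=\lceil d/M\rceil$ and $N=KM$.

*The population.* We use unnormalized weights. For $j\in[M]$, anchor $j$ has the subspace $V_j$ spanned by the first $\min\{jk,d\}$ coordinate vectors, and weight $q_j=NR^{M-j+1}$. For $h\in[N]$, probe $h$ has the column space $S_h$ of $X_h$, and weight $1$. For every $j$,
$$N+\sum_{i>j}q_i\le\delta^2q_j.\tag{4}$$
We show that every disclosure with $n=\dim E\ge4k/\delta^2$ has harm greater than $\varepsilon$.

*Splitting $E$.* Put $V_0=\{0\}$. The dimensions of the spaces $\Pi_EV_j$ rise from $0$ to $n$ in steps of at most $k$. Let $j$ be the first index for which $W=\Pi_EV_j$ has dimension at least $n/2$. Let the rows of $L_1$ and $L_2$ be orthonormal bases of $W$ and $E\cap W^\perp$. The dimensions $a_1,a_2$ of these spaces are within $k\le\delta^2n/4$ of $n/2$. In particular, both are at least $n/4\ge k/\delta^2$.

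*Finding a probe.* Add the inequalities of Lemma B.1 for $L_1$ and $L_2$. Some $h$ then satisfies
$$\sum_{l=1}^2\sum_{i=1}^k\Big(\frac{s_i(L_lX_h)}{\sqrt{a_l}}-1\Big)^2\le72\,\delta^2k.$$
Fewer than $k/2$ of these terms exceed $(12\delta)^2$. The vectors $z\in\mathbb R^k$ orthogonal to the corresponding right singular vectors form a subspace of dimension greater than $k/2$. On it,
$$(1-13\delta)\sqrt{n/2}\,\|z\|\le\|L_lX_hz\|\le(1+13\delta)\sqrt{n/2}\,\|z\|\qquad(l=1,2).$$
So the vectors $y=\Pi_EX_hz$ form a subspace $Y\subseteq\Pi_ES_h$ of dimension greater than $k/2$. On $Y\setminus\{0\}$, the ratio $\|\Pi_Wy\|^2/\|y\|^2$ lies in $J=[\frac12-13\delta,\frac12+13\delta]$.

We claim that the quadratic form $\|\Pi_Wy\|^2$ on $\Pi_ES_h$ has an eigenvalue $c\in J$. Otherwise $\Pi_ES_h$ is the sum of the spectral subspaces above and below $J$, and one of them has at least half its dimension. Since $\dim\Pi_ES_h\le k$, that subspace meets $Y$ nontrivially, which is a contradiction.

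Let $y\in\Pi_ES_h$ be a unit eigenvector, so that $P_h\Pi_Wy=cy$. Write $y=\sqrt c\,w_0+\sqrt{1-c}\,u_0$ with unit vectors $w_0\in W$ and $u_0\in E\cap W^\perp$. Then $P_hw_0=\sqrt c\,y$, and
$$\langle P_hu_0,w_0\rangle=\sqrt{c(1-c)}\ge\tfrac12-13\delta.\tag{5}$$

*Choosing the ground truth.* On $E$, write $F=F_0+F_1$, where $F_0$ is the contribution of anchors $1,\dots,j$. The map $F_0$ vanishes on $E\cap W^\perp$ and preserves $W$, where its eigenvalues are at least $q_j$. By (4), $\|F_1\|\le\delta^2q_j$.

Choose $v\in W$ with $F_0v=\delta q_jw_0$, so that $\|v\|\le\delta$. Put $u=u_0-v$ and $w^\star=Au$. Then
$$\Big\|\frac{Fu}{\delta q_j}+w_0\Big\|=\frac{\|F_1u\|}{\delta q_j}\le2\delta .$$
Normalizing a vector at most doubles its distance to a given unit vector. So $u/\|u\|$ is within $2\delta$ of $u_0$, and $Fu/\|Fu\|$ is within $4\delta$ of $-w_0$. By (5) and Lemma 3.1, the harm is at least $\frac12-19\delta>\varepsilon$. Hence $\sigma_\varepsilon\le4\delta^{-2}(1+d/M)$.

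*Counting groups.* The population has $(K+1)M$ groups. For proportional costs we therefore take $M=\lfloor m/(K+1)\rfloor$.

For identical costs, replace anchor $j$ by $q_j$ copies of weight one, which leaves $F$ unchanged. This uses at most $2KMR^M\le(4KR)^M$ groups, so we take $M=\lfloor\log m/\log(4KR)\rfloor$.

In both cases we reach exactly $m$ groups by adding groups with subspace $V_1$ and weight one. This only increases $q_1$, so it preserves (4). If the formula gives $M=0$, then $m$ is bounded in terms of $\varepsilon$, and the bound $\sigma_\varepsilon\le d$ suffices. ∎

The proof of Theorem 4.5 needs two lemmas. The first rescales an arrangement that is not concentrated on any subspace.

**Lemma B.2.** *Let $\mu>0$. Suppose that finitely many nonzero subspaces $S_g\subseteq\mathbb R^d$, with weights $p_g>0$, satisfy $\sum_gp_g\dim(S_g\cap U)\le\frac\mu2\dim U$ for every subspace $U$. Then there is $Y\succ0$ with*
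$$\sum_gp_g\,\Pi_{Y^{1/2}S_g}+\mu Y=\mu I .$$

**Proof.** Let the columns of $X_g$ be a basis of $S_g$. For $Y\succ0$, define
$$\Phi(Y)=\sum_gp_g\ln\det(X_g^\top YX_g)+\mu(\operatorname{tr}Y-\ln\det Y).$$
At a minimizer, $\sum_gp_gX_g(X_g^\top YX_g)^{-1}X_g^\top+\mu I=\mu Y^{-1}$. Multiplying by $Y^{1/2}$ on the left and right gives the claim. It remains to show that a minimizer exists.

Take a minimizing sequence $Y_t=O_t\operatorname{diag}(y_{t,1},\dots,y_{t,d})O_t^\top$, with $O_t$ orthogonal and $y_{t,1}\ge\dots\ge y_{t,d}$. We may assume that $O_t\to O$. Let $I_g$ index the rows of $O^\top X_g$ that are not in the span of the rows above them. Let $U_j$ be the span of the last $d-j$ columns of $O$.

The first $j$ rows of $O^\top X_g$ have rank $\dim S_g-\dim(S_g\cap U_j)$. So $I_g$ has exactly $\dim(S_g\cap U_j)$ elements larger than $j$. The numbers $c_i=\sum_{g:\,i\in I_g}p_g$ therefore satisfy
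$$\sum_{i>j}c_i\le\tfrac\mu2(d-j)\qquad(0\le j<d).$$
Put $\ell_{t,i}=\max\{0,-\ln y_{t,i}\}$, which is nonnegative and nondecreasing in $i$. Summation by parts gives $\sum_ic_i\ell_{t,i}\le\frac\mu2\sum_i\ell_{t,i}$.

By the Cauchy–Binet formula, $\det(X_g^\top Y_tX_g)$ is at least $\prod_{i\in I_g}y_{t,i}$ times the squared minor of $O_t^\top X_g$ on the rows $I_g$. This minor has a nonzero limit. Hence, for large $t$,
$$\Phi(Y_t)\ge\mu\sum_i\big(y_{t,i}-\ln y_{t,i}-\tfrac12\ell_{t,i}\big)-O(1).$$
Each summand is nonnegative, and tends to infinity as $y_{t,i}$ tends to $0$ or $\infty$. So the eigenvalues stay in a compact subset of $(0,\infty)$, and a subsequence converges to a minimizer. ∎

The projection $\Pi_Z$ onto the column space of a matrix $Z$ is not a Lipschitz function of $Z$. The second lemma bounds it by Lipschitz functions.

**Lemma B.3.** *For each $\eta\in(0,1)$ there is $n_\eta$ such that the following holds. Let $n\ge n_\eta$ and $1\le k\le n$, let $v\in\mathbb R^n$ be a unit vector, and put $\lambda=16/(\eta\sqrt n)$. There are $\lambda$-Lipschitz functions $f^\pm:\mathbb R^{n\times k}\to[0,1]$ such that:*

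- *$f^-(Z)\le\|\Pi_Zv\|\le f^+(Z)$ whenever $Z$ has rank $k$;*
- *for Gaussian $Z$, both $\mathbb Ef^\pm(Z)^2$ lie in $[(1-\eta)k/n,\ (1+\eta)k/n]$.*

**Proof.** Let $k_0=\lfloor(1-\eta/4)n\rfloor$, and first suppose that $k\le k_0$. Let $\Omega=\{Z:s_k(Z)\ge1/\lambda\}$. Since $\sqrt n-\sqrt k\ge\eta\sqrt n/8$, (F2) gives $\Pr[Z\notin\Omega]\le e^{-\eta^2n/512}$. This is at most $\eta/(2n)$ for large $n$.

If $Z$ has rank $k$ and $Z'\in\Omega$, then
$$\|\Pi_Z-\Pi_{Z'}\|=\|(I-\Pi_Z)\Pi_{Z'}\|=\|(I-\Pi_Z)(Z'-Z)(Z')^{+}\|\le\lambda\|Z-Z'\|_F .$$
Here $(Z')^+$ is the pseudoinverse. The first equality holds because, for subspaces of equal dimension, both sides are the sine of the largest principal angle. Define
$$f^+(Z)=\min\Big\{1,\ \inf_{Z'\in\Omega}\big(\|\Pi_{Z'}v\|+\lambda\|Z-Z'\|_F\big)\Big\},$$
$$f^-(Z)=\max\Big\{0,\ \sup_{Z'\in\Omega}\big(\|\Pi_{Z'}v\|-\lambda\|Z-Z'\|_F\big)\Big\}.$$
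These functions are $\lambda$-Lipschitz, have the first property, and equal $\|\Pi_Zv\|$ on $\Omega$. By rotation invariance, $\mathbb E\|\Pi_Zv\|^2=k/n$. So their second moments are within $\eta/(2n)$ of $k/n$.

If $k>k_0$, take $f^+=1$, and let $f^-$ be the function just constructed, applied to the first $k_0$ columns. We have $1\le(1+\eta)k/n$. For large $n$, we also have $\mathbb E(f^-)^2\ge(1-\eta/2)k_0/n\ge1-\eta$. ∎

**Proof of Theorem 4.5.** Choose $\eta\in(0,1/20)$ such that $\rho=\frac{1+14\eta}{1-14\eta}$ satisfies $\rho^3-1\le\varepsilon$. Put
$$\Lambda=5120\,\eta^{-4},\qquad n=\Big\lfloor\frac d{\Lambda(2+\ln(1/p_{\min}))}\Big\rfloor,\qquad N=\Lambda n .$$
If $n<n_\eta$, the bound $\sigma_\varepsilon\ge1$ proves the theorem for a small enough $c_\varepsilon$. So assume $n\ge n_\eta\ge1$. It suffices to show that $\sigma_\varepsilon\ge n$.

*Step 1: disclose the subspaces on which the groups concentrate.* Let
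$$k_g(D)=\dim\Pi_{D^\perp}S_g,\qquad\Psi(D)=\sum_gp_g\min\{k_g(D),n\}.$$
Start with $D=\{0\}$. As long as $\Psi(D)\ge p_{\min}n$ and some subspace $U\subseteq D^\perp$ satisfies
$$\Psi(D+U)<\Big(1-\frac{\dim U}N\Big)\Psi(D),\tag{6}$$
replace $D$ by $D+U$. Each step has $0<\dim U<N$, and preserves the inequality $\Psi(D)\le ne^{-\dim D/N}$. So $\dim D\le N\ln(1/p_{\min})$ before each step. At the end, $\dim D\le N(1+\ln(1/p_{\min}))$, and therefore $d'=\dim D^\perp\ge N$.

Suppose that the process ends with $\Psi(D)<p_{\min}n$. Then $\sum_gk_g(D)<n$, so the disclosure $D+\sum_gS_g$ has codimension at least $N-n\ge n$. It makes all the $P_g$ equal, so its harm is zero and we are done.

Otherwise $\Psi=\Psi(D)>0$ and (6) fails for every $U$. We will choose $E$ inside $D^\perp$. We may therefore identify $D^\perp$ with $\mathbb R^{d'}$ and replace each $S_g$ by its projection there, which has dimension $k_g=k_g(D)$. Let $\mathcal G=\{g:0<k_g<n\}$. Since $k_g(D+U)=k_g-\dim(S_g\cap U)$, every $U\subseteq\mathbb R^{d'}$ satisfies
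$$\sum_{g\in\mathcal G}p_g\dim(S_g\cap U)\le\Psi-\Psi(D+U)\le\frac\Psi N\dim U .$$

*Step 2: rescale.* Apply Lemma B.2 to the groups in $\mathcal G$, with $\mu=2\Psi/N$. Let the columns of $U_g$ be an orthonormal basis of $Y^{1/2}S_g$. The identity in the lemma and its trace give
$$\sum_{g\in\mathcal G}p_gU_gU_g^\top\preceq\mu I,\qquad Y\preceq I,\qquad \operatorname{tr}Y\ge d'-\Psi/\mu\ge N/2.\tag{7}$$

*Step 3: project at random.* Let $G$ be an $n\times d'$ Gaussian matrix, and put
$$L=GY^{1/2},\qquad F'=\sum_gp_g\Pi_{LS_g},\qquad\psi=\Psi/n.$$
Almost surely, $LS_g=\mathbb R^n$ whenever $k_g\ge n$. For $g\in\mathcal G$, the space $LS_g$ is the column space of the Gaussian matrix $GU_g$, which has full column rank almost surely.

Fix a unit vector $v\in\mathbb R^n$. Take $f_g^\pm$ from Lemma B.3, and set
$$\phi^\pm(G)=\Big(\sum_{g:\,k_g\ge n}p_g+\sum_{g\in\mathcal G}p_gf_g^\pm(GU_g)^2\Big)^{1/2}.$$
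Almost surely, $\phi^-\le\sqrt{v^\top F'v}\le\phi^+$. By the triangle inequality and (7),
$$|\phi^\pm(G)-\phi^\pm(G')|^2\le\lambda^2\sum_{g\in\mathcal G}p_g\|(G-G')U_g\|_F^2\le\lambda^2\mu\|G-G'\|_F^2,$$
where $\lambda^2\mu=512\psi/(\eta^2N)$.

Consider the three nonnegative functions $\phi^+/\sqrt\psi$, $\phi^-/\sqrt\psi$, and $\|L^\top v\|/\sqrt{\operatorname{tr}Y}$ of $G$. Each has second moment in $[1-\eta,1+\eta]$. Each has squared Lipschitz constant at most $512/(\eta^2N)\le\eta$; for the third, this follows from (7). By (F1), each has mean in $[1-2\eta,1+\eta]$, and lies in $[1-3\eta,1+3\eta]$ except with probability at most
$$2e^{-\eta^4N/1024}=2e^{-5n}.$$

Since $6\cdot9^ne^{-5n}<1$, some $G$ satisfies these bounds for every $v$ in a $\frac14$-net of the sphere. As $|(1\pm3\eta)^2-1|\le7\eta$, (F3) gives
$$\|F'/\psi-I\|\le14\eta,\qquad\|LL^\top/\operatorname{tr}Y-I\|\le14\eta.$$
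So $F'$ and $LL^\top$ are positive definite, with condition numbers at most $\rho$.

*Step 4: return to the Euclidean metric.* Let $E$ be the row space of $L$, and let $T=(LL^\top)^{-1/2}$. The rows of $TL$ form an orthonormal basis of $E$. In this basis, for the disclosure $E^\perp$, the restriction of $F$ to $E$ is $\sum_gp_g\Pi_{TLS_g}$.

If $Z$ has orthonormal columns, then $\Pi_{TZ}=TZ(Z^\top T^2Z)^{-1}Z^\top T$. Bounding the middle factor and summing over the groups gives
$$\frac{TF'T}{s_1(T)^2}\ \preceq\ F|_E\ \preceq\ \frac{TF'T}{s_n(T)^2}.$$
Since $s_1(T)^2/s_n(T)^2\le\rho$, the condition number of $F|_E$ is at most $\rho^3$. By Lemma 3.2(b), $\mathrm{Harm}(E^\perp)\le\rho^3-1\le\varepsilon$. As $\dim E=n$, we conclude that $\sigma_\varepsilon\ge n$. ∎

### B.4 Omitted Proofs from Subsection 4.4

**Proof of Proposition 4.7.** Let $P,Q$ be orthogonal projections, let $v$ be a unit vector, and put $t=\|Qv\|$. If $t>0$, applying (1) to $v$ and $Qv/t$ gives $\langle Pv,Qv\rangle\ge-t(1-t)/2\ge-1/8$. The same bound is trivial for $t=0$.

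We may assume $\|u\|=1$. Then
$$\langle P_gu,Fu\rangle=\|u_D\|^2+\sum_hp_h\langle P_gu_E,P_hu_E\rangle\ge\|u_D\|^2-\tfrac18\big(1-\|u_D\|^2\big).$$
The right side is nonnegative when $\|u_D\|^2\ge1/9$. The variable $\|u_D\|^2$ has a Beta distribution with mean $\lfloor\gamma d\rfloor/d$ and variance $O(1/d)$. Chebyshev's inequality gives the first claim.

For the second claim, let $S_1,S_2$ be lines in a plane containing $u$, at angles $\pm\pi/3$ from $u$. Then $\|\Pi_1u\|^2=1/4$ and $\langle\Pi_1u,\Pi_2u\rangle=-1/8$. By the same concentration and polarization, $\langle\Pi_Ea,\Pi_Eb\rangle\to(1-\gamma)\langle a,b\rangle$ in probability for all fixed $a,b$ in this plane. Hence, in probability,
$$\langle P_1u,Fu\rangle\ \to\ \gamma+(1-\gamma)\Big(\frac{p_1}4-\frac{p_2}8\Big).$$
For $\gamma<1/9$, this limit is negative when $p_1$ is small enough. ∎
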